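# Coflows on Unreliable Links: Tight Bounds for Single-Bottleneck Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study coflow scheduling when link bandwidths change without warning. With known bandwidths on a big switch, Sincronia comes within $4\times$ of the optimal weighted completion time just by ordering the coflows. We show that if $m$ links may fail and recover, every online scheduler loses a factor $\Omega(\sqrt{m\log m})$, even with randomization and full rate control. This holds when all coflows are present at time 0 and each flow has a single bottleneck link. In that setting the bound is tight: there always exist *fixed* per-link priority lists that are within $O(\sqrt{m\log m})$ of optimal however the bandwidths behave. For one fixed ordering shared by all links, the best ratio is $\Theta(m)$.

Polynomial losses persist in two milder settings. An online scheduler with $m^{o(1)}$ times the bandwidth of the optimum still loses $m^{1/4-o(1)}$. If bandwidths are constant but unknown, the best ratio of fixed priority lists for $n$ coflows on a big switch is $\Theta(\sqrt n)$, when the number of ports is unrestricted.

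## 1. INTRODUCTION

A coflow [2] is a set of flows that completes when its last flow does. Agarwal et al. [1] showed that scheduling coflows takes surprisingly little control. Their design, Sincronia, computes an ordering of the coflows and leaves the rates to any transport that honors it. On a big switch with known bandwidths, with all coflows present at time 0, the weighted completion time is then within a factor 4 of optimal.

One motivation for this design is robustness. An ordering remains meaningful when a link fails or loses bandwidth to other traffic, whereas computed rates do not. The guarantee in [1] does not cover these events, but there is reason to hope that it could. On *one* unreliable link, a suitable fixed ordering is within a factor 4 of optimal however the bandwidth varies [3].

This paper determines how far such a guarantee can extend to $m$ links. All coflows are present at time 0, and the benchmark is a schedule that knows the bandwidths in advance. For flows with a single bottleneck link each, we prove the following.

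- Every online scheduler has ratio $\Omega(\sqrt{m\log m})$ (Theorem 1). This includes schedulers that recompute orderings or rates after every event.
- Fixed priority lists, one per link, achieve $O(\sqrt{m\log m})$ (Theorem 2). So feedback, randomization and rate control together improve the worst case by only a constant factor.
- If all links must follow one fixed ordering, the best ratio is $\Theta(m)$ (Theorem 3).
- Multiplying the scheduler's bandwidth by $m^{o(1)}$ still leaves a ratio of at least $m^{1/4-o(1)}$ (Theorem 4).

The lower bounds also hold on the big switch. The upper bounds need the single-bottleneck restriction, since without it no finite ratio exists (Claim 1). The restriction can be dropped when bandwidths are constant but unknown, and for that case we give bounds for priority lists that are tight up to a constant on the big switch (Theorem 5).

These are worst-case results, and they do not conflict with the theorems or experiments of [1]. Theorem 1 uses long outages and widely varying weights and sizes. Theorem 2 is an existence result, and we do not know how to find its lists in polynomial time.

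## 2. OVERVIEW

We first describe unreliable links (§2.1), and then the schedulers we compare and what is known about them (§2.2).

### 2.1 Unreliable Links

There are $m$ links and a set $\mathbb C$ of $n$ coflows. Coflow $c$ has weight $w_c>0$ and at least one flow. Each flow has a positive size and a fixed route, which is a nonempty set of links. Let $d_c^e$ be the total size of the flows of $c$ that use link $e$. For $S\subseteq\mathbb C$, write $w(S)=\sum_{c\in S}w_c$ and $d^e(S)=\sum_{c\in S}d_c^e$. We write $\log$ for the base-2 logarithm.

A *profile* $b$ gives each link a bandwidth $b_e(t)\ge0$. Each $b_e$ is right-continuous and piecewise constant with finitely many pieces, the last of them positive. A link is *up* when its bandwidth is 1 and *down* when it is 0. A schedule assigns rates to flows so that the total rate on $e$ at time $t$ is at most $b_e(t)$.

On a big switch, the links are the ports, and each route consists of an ingress and an egress port. An instance is *single-bottleneck* if each route is one link. This is the concurrent open shop problem, on which the analysis in [1] rests. It embeds in a switch with $m$ ingress and $m$ egress ports, by replacing each link with a dedicated pair of ports that share its bandwidth function.

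### 2.2 Problem Statement and Prior Results

**Performance Objective.** The cost of a schedule is $\sum_c w_c\,\mathrm{CCT}_c$, where $\mathrm{CCT}_c$ is the completion time of $c$. Let $\mathrm{OPT}(b)$ be the optimal cost under profile $b$. The *ratio* of a scheduler on an instance is
$$\sup_b\ \mathbb E[\mathrm{cost}(b)]\,/\,\mathrm{OPT}(b).$$
The expectation is over the scheduler's random bits, which the profile may not depend on.

**Schedulers.** Every scheduler knows the whole instance. An *online scheduler* chooses the rates at time $t$ after seeing the profile on $[0,t]$. It has *speed* $s\ge1$ if it may use bandwidth $s\,b_e(t)$, while the optimum still uses $b_e(t)$. The default speed is 1.

A *list scheduler* fixes, for each link, a permutation of the coflows that use it, without seeing the profile. On a single-bottleneck instance, each link serves its list in order at full bandwidth. (Longer routes are treated in §4.2.) A *fixed ordering* is the special case in which all lists agree with one permutation of $\mathbb C$.

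**Known Bandwidths [8, 9].** With constant known bandwidths, a $(2+\varepsilon)$-approximation can be computed in randomized polynomial time for arbitrary routes. Achieving $2-\varepsilon$ is NP-hard.

**One Unreliable Link [3].** For $m=1$, the best ratio of a fixed ordering is 4, or Euler's number if randomization is allowed.

**Universal Set Cover [4, 5].** Here each of $m$ elements must be assigned a covering set before the requested elements are known. Jia et al. prove bounds of $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$, and Ezra et al. show that the analysis of their algorithm is tight. Treating links as elements and coflows as sets turns that lower bound into an $\Omega(\sqrt m)$ bound for list schedulers. Theorem 1 is asymptotically larger and applies to all online schedulers. It relies on unequal flow sizes, so it says nothing about universal set cover itself.

## 3. SCHEDULING UNDER OUTAGES

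This section presents the lower bound (§3.1) and the lists that match it (§3.2). Full proofs are in §10 and §11.

### 3.1 A Lower Bound for Every Scheduler

During a very long outage, the cost is dominated by the weight of the coflows stranded on failed links. A schedule that foresees the outage can leave the *same* coflow unfinished on all of them. An online scheduler may leave a different coflow on each.

**An Example.** Arrange $m=q^2$ links in a square. Each row and each column is a unit-weight coflow, with one unit of data on each of its links. At time 1, every link still holds data of its row or of its column.

Suppose that at least half of the links hold column data. Then some row has $q/2$ such links, and failing that row strands $q/2$ coflows. The optimum strands only the row coflow. The other case is symmetric, so the ratio is at least $\sqrt m/2$.

**High-level idea.** We split the links into $\ell$ grids and let each coflow take one row from every grid, or one column from every grid. If the losses in the grids added up, they would total about $\ell\sqrt{m/\ell}=\sqrt{m\ell}$. With identical grids they need not add up, because the scheduler can strand the same coflows in all of them.

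We therefore give the grids geometrically increasing aspect ratios, and choose flow sizes so that each grid strands coflows at a different weight scale. There is room for $\ell=\Theta(\log m)$ aspect ratios. Decoy failures prevent an online scheduler from learning which scales will matter.

**Formal statement of results.**

**Theorem 1** *For every $m\ge4$, there is a single-bottleneck instance with at most $m$ links and $m^{O(\log m)}$ coflows on which every randomized online scheduler has ratio at least $\frac1{51}\sqrt{m\log m}$. Profiles with bandwidths in $\{0,1\}$ suffice.*

When a flow needs two links at once, a much simpler obstruction appears.

**Claim 1** *For every $s\ge1$, there is a big switch instance with $\lfloor s\rfloor+2$ ports on which no randomized online scheduler of speed $s$ has a finite ratio.*

### 3.2 Fixed Lists Suffice

**High-level idea.** The unfinished coflows on a link form a suffix of its list, so we build the lists from back to front. As in [3], we use weight budgets that double from stage to stage. Each link would like to spend its budget on the coflows that hold most of its own data. If all links do so independently, the union of their choices can be $m$ times too heavy.

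We coordinate them by an election in which the links are voters and the coflows are candidates. Each stage first adds a large *public* set, common to all links, and then a small *private* set for each link. The public set is chosen so that no light set of coflows holds more data than it does on many links. Few links then need their private sets.

Such public sets exist by the following theorem. It is Theorem 1 of Jiang, Munagala and Wang [6], specialized to voters $e$ that rank sets $S$ by $d^e(S)$.

**Fact 1** *For every $K>0$, there is a set $U\subseteq\mathbb C$ with $w(U)\le K$ such that, for every $S\subseteq\mathbb C$,*
$$\big|\{e: d^e(S)>d^e(U)\}\big|\ \le\ 32\,m\,w(S)/K .$$

**Algorithm 1** Public and Private Suffixes

1. Let $\lambda=\lceil\log m\rceil$ and $R=4\sqrt{m\lambda}$. Start with empty lists.
2. For $a=\lceil\log\min_c w_c\rceil,\dots,\lceil\log w(\mathbb C)\rceil$, perform stage $a$:
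   - *Public step.* Let $U_a$ be given by Fact 1 with $K=R\,2^a$. Prepend $U_a$ to every list.
   - *Private step.* For each link $e$, let $P_a^e$ maximize $d^e$ among sets of weight at most $2^a$. Prepend $P_a^e$ to the list of $e$.

When prepending a set, we skip coflows that are already listed or do not use the link, and order the rest arbitrarily. The last private step completes every list.

**Formal statement of results.**

**Theorem 2** *On every single-bottleneck instance with $m\ge2$ links, the lists of Algorithm 1 have ratio at most $32\sqrt{m\lceil\log m\rceil}+4$. Moreover, under every profile and at every time, their unfinished weight is within this factor of that of any schedule.*

It is essential that different links may order the coflows differently.

**Theorem 3** *Every single-bottleneck instance with $m$ links has a fixed ordering of ratio at most $4m$. For every $m$, there is such an instance with unit weights on which every randomized fixed ordering has ratio at least $m/2$, even for constant profiles.*

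## 4. MILDER SETTINGS

We now ask whether a constant ratio returns if the scheduler has extra bandwidth (§4.1), or if bandwidths never change (§4.2). The lower bounds in both cases come from one family of instances, analyzed in §12.

### 4.1 Extra Bandwidth

Doubling the bandwidth defeats the example of §3.1, because each link then finishes both of its coflows by time 1. To withstand higher speeds, we put $L$ coflows on each link and make all of them equally likely to be the urgent one. Links become points of a cube, and coflows become subcubes. Taking the subcube directions from an error-correcting code keeps the number of links small.

**Theorem 4** *For all $m\ge4$ and $s\ge1$, there is a single-bottleneck instance with at most $m$ links, unit weights and unit flow sizes on which every randomized online scheduler of speed $s$ has ratio at least*
$$\frac{m^{1/4}}{6s\cdot 2^{\frac12\sqrt{\log m\cdot\log 2s}}}.$$
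*For $s<2$, there is such an instance with ratio at least $\lfloor\sqrt m\rfloor/2$. Both bounds need only one outage, which hits a set of links simultaneously.*

The first bound is $m^{1/4-o(1)}$ whenever $s=m^{o(1)}$. At speed $s=m^{1/16}/2$, it is still $m^{1/16}/3$.

### 4.2 Constant but Unknown Bandwidth

Suppose that bandwidths are constant but are not known when the lists are chosen. We can then allow arbitrary routes.

**Definition 1** *A schedule **respects** the lists if the following holds at all times. Every unfinished flow of a coflow $c$ has a link on its route whose bandwidth is fully used by coflows listed no later than $c$ on that link.*

Such schedules always exist (§12). The definition extends the work-conserving, order-preserving schedules of [1] to lists that may disagree.

The *Smith lists* sort the coflows on each link $e$ by nonincreasing $w_c/d_c^e$, following [16]. Each link can compute its list from its own traffic. Let $D$ be the largest number of links used by one coflow.

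**Theorem 5** *Consider constant profiles only.*

*(a) If every route has at most $h$ links, then every schedule that respects the Smith lists costs at most $2h\sqrt{\min\{n,D\}}\cdot\mathrm{OPT}(b)$.*

*(b) For every integer $L\ge2$, there are single-bottleneck instances with unit weights and flow sizes on which every randomized list scheduler has ratio at least $L/4$, using bandwidths in $\{1/L,1\}$. The instance can be chosen to satisfy any one of the following: (i) $n=L^2$; (ii) $D=L^2$; (iii) $m=L^{16}$, provided $L$ is a power of 2.*

On the big switch $h=2$, so the best ratio of list schedulers is $\Theta(\sqrt n)$ as a function of $n$ and $\Theta(\sqrt D)$ as a function of $D$. Instances (i) and (ii) have exponentially many links.

If bandwidths are known to lie in $[1/L,1]$, the analysis in [1] gives ratio $4L$ for the ordering computed with unit bandwidths. Indeed, its completion time bounds grow by a factor $L$, and the optimum does not decrease. Instance (iii) shows that no lists improve on this by more than a constant factor, even with polynomially many links.

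## 5. OPEN PROBLEMS

**Efficient lists.** Can the ratio of Theorem 2 be achieved in polynomial time? The main obstacle in Algorithm 1 is finding the sets of Fact 1.

**Unit weights.** For unweighted single-bottleneck instances, we prove only $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$.

**Exact exponents.** At large constant speed, the exponent of $m$ for single-bottleneck instances lies between $1/4$ and $1/2$. For lists on a big switch with constant profiles, it lies between $1/16$ and $1/2$.

## 6. RELATED WORK

**Coflow scheduling.** For known bandwidths, recent work improves the factor 4 even when each time slot must carry an integral matching [10, 11]. The algorithm for release dates in [11] uses stable matchings with per-port preferences. Terra [12] reacts to bandwidth changes by reoptimizing. Chowdhury and Stoica [7] prove an $\Omega(\sqrt n)$ bound for schedulers that do not coordinate. Theorem 5 shows that fully coordinated lists suffer the same loss when bandwidths are unknown.

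**Uncertain machines.** The closest work is that of Epstein et al. [3] on one machine. We take from it the comparison of unfinished weights, the use of a long outage to expose that weight, and the doubling budgets. The example in §3.1 is in the spirit of lower bounds for universal set cover [4, 5]. Speed-robust scheduling [13, 14] and speed-oblivious scheduling [15] also treat unknown speeds, but there the scheduler chooses which machine runs a job. We are not aware of earlier bounds for concurrent open shop on unreliable machines.

## 7. PROOF OUTLINE FOR THEOREM 1

Flow sizes are powers of a number $Z>n$, and we call the exponent a *rank*. A link with at least $Z^a$ data left must hold an unfinished coflow of rank at least $a$. We call one such coflow its *witness*.

We drain all links in lockstep. Whenever the backlog reaches one of $\ell$ chosen powers of $Z$, one random column in each grid fails. We then select a target coflow and impose a long outage on some of its links, where a schedule with foresight would have only the target left. All other links recover.

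If most witnesses are column coflows, the target is a random row coflow. If most are row coflows, the target is a column coflow assembled from columns that failed at different times. Those columns were chosen after their witnesses were fixed, so feedback does not protect the scheduler.

In either case, an average grid strands $\Omega(\sqrt{m/\ell})$ times the weight of the target. A witness may be counted in several grids, but the amounts charged to it are distinct powers of 2. Adding over the $\ell$ grids therefore loses only a factor 2.

## 8. CONCLUSION

The constant-factor guarantee for ordering coflows cannot be extended to links that fail unpredictably, by ordering or by any other online method. For single-bottleneck flows, the optimal ratio is $\Theta(\sqrt{m\log m})$. Fixed priorities attain it, provided that each link may have its own list.

## 10. LOWER BOUNDS FOR ONLINE SCHEDULERS

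We prove Theorem 1 by constructing an instance, a random base profile and two random tests derived from it. Claim 1 is proved at the end of the section.

**The instance.** Fix $\ell\ge1$. For $k\in\{1,\dots,\ell\}$, *grid $k$* is an array of links with $2^{\ell-k}$ rows and $2^{\ell+k}$ columns. The grids are disjoint, so there are $\ell4^\ell$ links. For each $j\in\{1,\dots,2\ell\}$ we create the following coflows.

- For each choice of one row from every grid, there is a *row coflow* of weight $2^j$. It uses all links of these rows and has rank $j$ on each.
- For each choice of one column from every grid, there is a *column coflow* of weight $2^j$. It uses all links of these columns and has rank $j+k$ on those in grid $k$.

There are $n=2^{O(\ell^2)}$ coflows. A row coflow and a column coflow share exactly one link in each grid.

Let $Z=n+1$. A coflow of rank $a$ on a link has one flow of size $Z^a$ there. Put $\Lambda_e=d^e(\mathbb C)$ and $\Lambda=\max_e\Lambda_e$. Every link carries a row coflow of rank $2\ell$, so $\Lambda_e\ge Z^{2\ell}$.

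**The base profile.** Link $e$ is down until time $\Lambda-\Lambda_e$ and then comes up. Let $I=\{\ell+1,\dots,2\ell\}$, and put $t_a=\Lambda-Z^a$ for $a\in I$. Larger values of $a$ correspond to earlier times.

At time $t_a$, in each grid $k$, we choose a column $\gamma(k,a)$ uniformly from those not yet chosen. Its links go down and stay down. The base profile is used only up to time $t_{\ell+1}$.

A column of grid $k$, and each of its links, is *live at $a$* if it is not $\gamma(k,a')$ for any $a'>a$. Since $2^{\ell+k}\ge2\ell$, at least half of the columns of each grid are live at $a$.

**Witnesses.** Fix a randomized online scheduler of finite ratio $\rho$, and run it on the base profile. A link $e$ that is live at $a$ can have sent at most
$$t_a-(\Lambda-\Lambda_e)=\Lambda_e-Z^a \tag{1}$$
data by time $t_a$. So at least $Z^a$ data remains on it.

Flows of rank below $a$ have total size at most $nZ^{a-1}<Z^a$. Hence some coflow of rank at least $a$ on $e$ is unfinished on $e$ at time $t_a$. The first such coflow in a fixed enumeration is the *witness* of $(e,a)$. It is determined by the scheduler's random bits and the choices $\gamma(\cdot,a')$ with $a'>a$.

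Among the links of grid $k$ that are live at $a$, let $\varphi(k,a)$ be the fraction whose witness at $a$ is a row coflow. Define
$$\Phi=\frac1{\ell^2}\sum_{k=1}^{\ell}\sum_{a\in I}\mathbb E[\varphi(k,a)].$$

**The tests.** A test specifies a target coflow $c$, a set $X$ of its links, and a time $\tau$. The new random choices below are independent of the base profile and of the scheduler.

- *Row test.* Choose $a\in I$ uniformly, and a uniform row in each grid. Let $c$ be the row coflow of weight $2^a$ on these rows. Let $X$ be the set of its links that are live at $a$, and let $\tau=t_a$.
- *Column test.* Choose $j\in\{1,\dots,2\ell\}$ uniformly. Let $X$ be the union of the columns $\gamma(k,j+k)$ over all $k$ with $j+k\in I$. Let $c$ be the column coflow of weight $2^j$ that uses these columns and the first column of every other grid. Let $\tau=t_{\ell+1}$.

For $T>0$, the profile of a test agrees with the base profile before time $\tau$. From $\tau$ on, all links outside $X$ are up. The links in $X$ are down until time $2\Lambda+T$ and up afterwards. Both tests have the following property.

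$(\ast)$ If $e\in X$ and $c$ has rank $a$ on $e$, then $a\in I$, the link $e$ is live at $a$, $t_a\le\tau$, and $e$ is down throughout $[t_a,\,2\Lambda+T)$.

Let $H$ be the set of witnesses of these pairs $(e,a)$. It does not depend on $T$.

**Lemma 1** *In each test, $\mathbb E[w(H)/w_c]\le\rho$.*

**Lemma 2** *The expectation $\mathbb E[w(H)/w_c]$ is at least $\frac14\ell2^\ell(1-\Phi)$ in the row test, and at least $\frac14\ell2^\ell\,\Phi$ in the column test.*

One of $\Phi$ and $1-\Phi$ is at least $1/2$, so the lemmas give $\rho\ge\ell2^\ell/8$. Given $m\ge4$, take the largest $\ell$ with $\ell4^\ell\le m$. Then $m<(\ell+1)4^{\ell+1}$, which implies $m<8\ell4^\ell$ and $\log m<5\ell$. Therefore
$$\rho\ \ge\ \frac18\sqrt{\ell\cdot\ell4^\ell}\ \ge\ \frac18\sqrt{\frac{m\log m}{40}}\ \ge\ \frac{\sqrt{m\log m}}{51}.$$
This proves Theorem 1, subject to the two lemmas.

**Proof of Lemma 1.** Fix an outcome of the base profile and the test. Consider the schedule in which every link uses its full bandwidth and serves $c$ last.

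Links outside $X$ finish by time $\tau+\Lambda\le2\Lambda$. By (1) and $(\ast)$, a link in $X$ sends everything except the flow of $c$ by the corresponding time $t_a$. So all coflows other than $c$ finish by $2\Lambda$, and $c$ finishes by $3\Lambda+T$. Thus
$$\mathrm{OPT}\le3\Lambda\,w(\mathbb C)+T\,w_c.$$

Given the same random bits, the scheduler behaves before time $\tau$ exactly as it does on the base profile. By $(\ast)$, every coflow in $H$ is then unfinished at time $2\Lambda+T$. The scheduler's cost is therefore at least $T\,w(H)$.

Taking expectations over the random bits gives $T\,\mathbb E[w(H)]\le\rho\,(3\Lambda\,w(\mathbb C)+T\,w_c)$. Divide by $Tw_c$, let $T\to\infty$, and average over the finitely many outcomes. ■

**Proof of Lemma 2.** Consider the links of $X$ whose witness has the opposite type (row or column) to $c$. Such a link in grid $k$ *charges* its witness $2^{-k}$ in the row test, and $2^k$ in the column test.

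We first check that each charge to a witness $c'$ is at most $w_{c'}/w_c$. Write $w_{c'}=2^{j'}$.

- In the row test, $w_c=2^a$ and the witness has rank $j'+k\ge a$. So $w_{c'}/w_c\ge2^{-k}$.
- In the column test, $w_c=2^j$ and the witness has rank $j'\ge j+k$. So $w_{c'}/w_c\ge2^k$.

The coflows $c$ and $c'$ share only one link per grid, so the charges to $c'$ are distinct powers of 2. Their sum is at most $2w_{c'}/w_c$. Hence
$$w(H)/w_c\ \ge\ \tfrac12\cdot(\text{total charge}). \tag{2}$$

*Row test.* Condition on $a$, the base profile and the scheduler's random bits. Grid $k$ has at least $2^{\ell+k-1}$ live columns. A uniform row therefore contains, in expectation, at least $(1-\varphi(k,a))\,2^{\ell+k-1}$ live links with a column witness. Their expected charge is at least $(1-\varphi(k,a))\,2^{\ell-1}$. Summing over $k$ and removing the conditioning, the expected total charge is at least $\ell2^{\ell-1}(1-\Phi)$.

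*Column test.* Fix $k$ and $a\in I$. Condition on the scheduler's random bits and on all choices $\gamma(\cdot,a')$ with $a'>a$. The witnesses at $a$ are now determined, and $\gamma(k,a)$ is uniform among the live columns. So this column contains $\varphi(k,a)\,2^{\ell-k}$ links with a row witness in expectation.

These links each charge $2^k$ when $j=a-k$. Since $1\le a-k\le2\ell$, that event has probability $1/(2\ell)$, independently of everything else. The expected total charge is thus
$$\frac1{2\ell}\sum_{k,a}\mathbb E[\varphi(k,a)]\,2^\ell=\ell2^{\ell-1}\Phi .$$

Inequality (2) completes both cases. ■

**Proof of Claim 1.** Let $L=\lfloor s\rfloor+1$. Take one ingress port and $L$ egress ports, with one unit-weight coflow sending one unit of data to each egress port. All ports are up, except that a uniformly chosen egress port is down during $[1,1+T)$.

At most $L-1$ coflows finish by time 1, and which ones do is independent of that choice. So the expected cost is at least $T/L$. Serving the affected coflow first costs at most $L^2$. Let $T\to\infty$. ■

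## 11. FIXED LISTS AND FIXED ORDERINGS

All instances in this section are single-bottleneck. For $0\le x\le d^e(\mathbb C)$, let $\mathrm{tail}_e(x)$ be the shortest suffix of the list of $e$ that has at least $x$ data on $e$. For $S\subseteq\mathbb C$, put
$$N(S)=\bigcup_e\mathrm{tail}_e\big(d^e(S)\big).$$

**Lemma 3** *Suppose that $w(N(S))\le\rho\,w(S)$ for all $S$. Then, under every profile and at every time, the unfinished weight of the lists is at most $\rho$ times that of any schedule. In particular, their ratio is at most $\rho$.*

**Lemma 4** *The lists of Algorithm 1 satisfy $w(N(S))\le(32\sqrt{m\lambda}+4)\,w(S)$ for all $S$.*

Together these lemmas give Theorem 2.

**Proof of Lemma 3.** At time $t$, the lists leave $x_e=\max\{0,\ d^e(\mathbb C)-\int_0^tb_e\}$ data on link $e$. The coflows unfinished there are exactly $\mathrm{tail}_e(x_e)$.

Any other schedule leaves at least $x_e$ data on $e$. If $S$ is its set of unfinished coflows, then $d^e(S)\ge x_e$ for all $e$. So every coflow that the lists leave unfinished lies in $N(S)$. Finally, the cost of a schedule is the integral of its unfinished weight over time. ■

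**Proof of Lemma 4.** The case $S=\emptyset$ is trivial. Otherwise, let $W=w(S)$ and $\beta=\lceil\log W\rceil$, so that $W\le2^\beta<2W$. The algorithm has a stage $\beta$, and $d^e(P_\beta^e)\ge d^e(S)$ for every link. So each $\mathrm{tail}_e(d^e(S))$ consists of coflows added in stages at most $\beta$.

The public sets of these stages have total weight at most $\sum_{a\le\beta}R2^a\le4RW$.

Now consider a link $e$ whose tail contains a coflow added in a private step. Its *level* is the last stage $a\le\beta$ whose private step contributed to the tail. The private steps then contribute weight at most $2^{a+1}$ to this tail.

Just before the private step of stage $a$, the list of $e$ was a proper suffix of the tail, so it held less than $d^e(S)$ data. It already contained every member of $U_a$ that uses $e$. Thus $d^e(U_a)<d^e(S)$. By Fact 1, at most $32mW/(R2^a)$ links have level $a$, and their private contributions total at most $64mW/R$.

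We use this bound for the $\lambda$ levels with $\beta-\lambda<a\le\beta$. All links of lower level together contribute at most $m\,2^{\beta-\lambda+1}\le4W$. Hence
$$w(N(S))\le\Big(4R+\frac{64m\lambda}{R}+4\Big)W=\big(32\sqrt{m\lambda}+4\big)W.\qquad■$$

**Proof of Theorem 3.** For the upper bound, build one ordering from back to front, prepending the new members of $\bigcup_eP_a^e$ in stage $a$. As above, $N(S)$ lies in stages at most $\beta$. So $w(N(S))\le m2^{\beta+1}\le4m\,w(S)$, and Lemma 3 applies.

For the lower bound, let $\delta=m^{-3}$. Take $m$ unit-weight coflows, where coflow $i$ has size 1 on link $i$ and size $\delta$ on every other link. Give a uniformly chosen link $e$ bandwidth $\delta$, and all other links bandwidth 1.

If coflow $e$ is served last, it finishes by time $m^3+m$ and every other coflow finishes by time $m$. So $\mathrm{OPT}\le m^3+m^2$. Under a fixed ordering, coflow $e$ and all coflows after it finish no earlier than $m^3$. Their expected number is $(m+1)/2$. The ratio is therefore at least
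$$\frac{(m+1)\,m^3}{2(m^3+m^2)}=\frac m2.\qquad■$$

## 12. EXTRA BANDWIDTH AND CONSTANT BANDWIDTH

We first prove the lower bounds of §4, and then analyze the Smith lists.

**The subcube instance.** Let $A_1,\dots,A_L$ be $k$-element subsets of $[r]=\{1,\dots,r\}$. The links are the strings $x\in[q]^r$. For each $a\in[L]$ and $y\in[q]^{A_a}$, there is a unit-weight coflow $(a,y)$. It has a unit flow on every link that agrees with $y$ on $A_a$. Thus $n=Lq^k$ and $D=q^{r-k}$, and every link carries exactly one coflow for each $a$.

Choose $z\in[q]^r$ uniformly. The *home* of $(a,y)$ is the link that equals $y$ on $A_a$ and $z$ elsewhere. A coflow is *shared* if it uses the home of another coflow. By definition, each home link carries at most one unshared coflow.

If $(a,y)$ uses the home of a different coflow $(a',y')$, then $a'\ne a$ and $y$ agrees with $z$ on $A_a\setminus A_{a'}$. Let $\eta>0$ be an upper bound, valid for all $a$ and $z$, on the fraction of strings $y$ that agree with $z$ on $A_a\setminus A_{a'}$ for some $a'\ne a$. Then at most $\eta n$ coflows are shared. We use two such bounds:

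- If the sets are distinct singletons, we may take $\eta=1/q$.
- If $|A_a\setminus A_{a'}|\ge g$ for all $a\ne a'$, we may take $\eta=Lq^{-g}$.

**Lemma 5** *On the subcube instance:*

*(a) every randomized online scheduler of speed $s$ has ratio at least $(1-\lfloor s\rfloor/L)/\eta$, using one simultaneous outage;*

*(b) every randomized list scheduler has ratio at least $\frac{L+1}{2(1+\eta L)}$, using constant bandwidths in $\{1/L,1\}$.*

**Proof.** For fixed $a$ and uniform $y$ and $z$, the home of $(a,y)$ is a uniform link. So for any function $f(c,x)$ that does not depend on $z$,
$$\mathbb E_z\sum_cf(c,\mathrm{home}(c))=\frac nL\ \mathbb E_x\sum_{c\text{ uses }x}f(c,x). \tag{3}$$
In both parts, we compare with a full-bandwidth schedule in which every home link serves its unshared coflow first, if it has one.

(a) All links are up, except that the homes are down during $[1,1+T)$. In the comparison schedule, unshared coflows finish by time $L$ and shared ones by $L+T$. So $\mathrm{OPT}\le nL+\eta nT$.

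Let $f(c,x)$ indicate that the scheduler leaves $c$ unfinished on $x$ at time 1. For fixed random bits, $f$ does not depend on $z$, and it sums to at least $L-\lfloor s\rfloor$ on each link. By (3), the expected cost is at least $nT(1-\lfloor s\rfloor/L)$. Let $T\to\infty$.

(b) Give the homes bandwidth $1/L$ and all other links bandwidth 1. In the comparison schedule, unshared coflows finish by time $L$ and shared ones by $L^2$. So $\mathrm{OPT}\le nL(1+\eta L)$.

Let $f(c,x)$ be the position of $c$ in the list of $x$. Then $c$ finishes no earlier than $L\,f(c,\mathrm{home}(c))$. By (3), the expected cost is at least $nL(L+1)/2$. ■

The sets $A_a$ come from the standard greedy (Gilbert–Varshamov) construction of a code.

**Lemma 6** *For all $k\ge1$ and $L\ge2$, there are $k$-element sets $A_1,\dots,A_L\subseteq[2k]$ with $|A_a\setminus A_{a'}|\ge k/2-\sqrt{(k\ln L)/2}$ for all $a\ne a'$.*

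**Proof.** Let $u=\sqrt{(k\ln L)/2}$. By Hoeffding's inequality, a Hamming ball of radius $k/2-u$ contains at most a fraction $\exp(-2u^2/k)=1/L$ of $\{0,1\}^k$. So we can greedily choose $L$ words with pairwise distances greater than $k/2-u$. Map each word $v$ to the set $\{2i-v_i:i\in[k]\}$. The size of a set difference equals the Hamming distance between the two words. ■

**Proof of Theorem 4.** For $s<2$, take $L=r=2$, the two singletons, and $q=\lfloor\sqrt m\rfloor$. Lemma 5(a) gives ratio at least $q/2$.

For general $s$, take $L=2\lfloor s\rfloor$, $q=2$, $k=\lfloor\frac12\log m\rfloor$, $r=2k$ and the sets of Lemma 6. With $u$ as in that proof, Lemma 5(a) gives ratio at least $2^{k/2-u}/(2L)$. The stated bound follows from
$$2^{k/2}\ge m^{1/4}/\sqrt2,\qquad u\le\tfrac12\sqrt{\log m\cdot\log2s},\qquad 2L\le4s.\qquad■$$

**Proof of Theorem 5(b).** By Lemma 5(b), it suffices to achieve $\eta\le1/L$.

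- (i) Take $r=q=L$ and $A_a=\{a\}$. Then $\eta=1/L$ and $n=L^2$.
- (ii) Take $r=L$, $q=L^2$ and $A_a=[L]\setminus\{a\}$. Then $g=1$ gives $\eta=1/L$, and $D=L^2$.
- (iii) Take $q=2$, $k=8\log L$, $r=2k$ and the sets of Lemma 6. Since $\ln L\le\log L$, we may take $g=2\log L$. Then $\eta=1/L$ and $m=L^{16}$. ■

**Existence of schedules that respect the lists.** The rate vectors required by Definition 1 are a form of fractional stable matching [18]. We include a short existence proof. Refine each list to a strict order on the unfinished flows. For the current bandwidths, consider the map on rate vectors
$$x_f\ \mapsto\ \max\Big\{0,\ \min_{e\in\mathrm{route}(f)}\Big(b_e-\sum_{f'\text{ before }f\text{ on }e}x_{f'}\Big)\Big\}.$$
It is continuous and maps the cube with side $[0,\max_eb_e]$ into itself, so it has a fixed point by Brouwer's theorem.

On each link, the equation of the last flow with positive rate shows that the bandwidth is not exceeded. For each flow $f$, a link attaining the minimum is saturated by $f$ and the flows before it. We recompute these rates whenever a flow finishes or a bandwidth changes.

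**Proof of Theorem 5(a).** Let $p_c^e=d_c^e/b_e$. The Smith list of $e$ is also sorted by nonincreasing $w_c/p_c^e$. For $c$ using $e$, let $G_c^e$ be the sum of $p_{c'}^e$ over all $c'$ listed no later than $c$ on $e$. Put $G_c=\max_eG_c^e$.

These coflows can saturate $e$ for a total time of at most $G_c^e$. By Definition 1, each flow of $c$ finishes by the sum of $G_c^e$ over its route. Hence $\mathrm{CCT}_c\le hG_c$, as in the blocking argument of [1].

Fix any schedule, with completion times $C_c^*$ and cost $V$. It remains to show that $\sum_cw_cG_c$ is at most both $2\sqrt n\,V$ and $2\sqrt D\,V$. Feasibility gives
$$\sum_{c:\,C_c^*\le t}p_c^e\le t\qquad\text{for all }e\text{ and }t\ge0. \tag{4}$$

*The bound in $n$.* Fix $c$, a link $e$ that it uses, and $t>0$. By (4), coflows with $C_{c'}^*\le t$ contribute at most $t$ to $G_c^e$. The remaining coflows have total weight at most $V/t$. Each of them listed no later than $c$ satisfies $p_{c'}^e\le w_{c'}p_c^e/w_c\le w_{c'}C_c^*/w_c$. So
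$$G_c\le t+\frac{C_c^*V}{w_c\,t}.$$
Minimizing over $t$ gives $w_cG_c\le2\sqrt{w_cC_c^*V}$. By the Cauchy–Schwarz inequality, $\sum_cw_cG_c\le2\sqrt n\,V$.

*The bound in $D$.* Fix a link $e$ and $\alpha>0$, and write $p_c$ for $p_c^e$. Sorting a set $B$ of coflows by $C^*_c$ and applying (4) gives the standard inequality [17]
$$\sum_{c\in B}p_cC_c^*\ge\tfrac12\,p(B)^2. \tag{5}$$
Let $A$ be a prefix of the list of $e$, and let $B=\{c\in A:G_c^e>\alpha C_c^*\}$. We have $G_c^e\le p(A)$ for $c\in A$. Applying (5) first to $B$ and then to $A$,
$$\sum_{c\in A}p_c\,(G_c^e-\alpha C_c^*)^+\le p(A)\,p(B)-\frac\alpha2\,p(B)^2\le\frac{p(A)^2}{2\alpha}\le\frac1\alpha\sum_{c\in A}p_cC_c^*.$$
For each $\theta>0$, the coflows on $e$ with $w_c/p_c\ge\theta$ form a prefix. Integrating the inequality for this prefix over $\theta$ gives
$$\sum_{c\text{ uses }e}w_c\,(G_c^e-\alpha C_c^*)^+\le\frac1\alpha\sum_{c\text{ uses }e}w_cC_c^*.$$
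Finally, $G_c\le\alpha C_c^*+\sum_e(G_c^e-\alpha C_c^*)^+$, where the sum is over the at most $D$ links that $c$ uses. Summing over coflows gives $\sum_cw_cG_c\le(\alpha+D/\alpha)V$. Taking $\alpha=\sqrt D$ completes the proof. ■
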